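\documentclass[12pt]{article}
\usepackage{a4wide,bm,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathfrak{E}}
\newcommand{\Et}{\widetilde{\mathfrak{E}}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\ds}{\,\mathsf{d}s}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of a Corrected Error Bound\\ for the Entropy of a Large Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wihler, Bessire and Stefanov estimate the von Neumann entropy of a real symmetric, positive semidefinite $m\times m$ matrix from a Chebyshev approximation of degree~$n$ and a fixed number of random sign vectors. We give a short proof of their error bound, in which one elementary integral replaces the Chebyshev series. The statement needs one correction: its range parameter has to refer to all sign vectors, and not only to those drawn. So corrected, the bound holds for all $m$, $n$ and sample sizes, and with a better exponent. For the recommended approximation interval $[0,1]$, we also show that the uncorrected statement is true if $m\ge1.1\,n^2(n+1)^2$, and that it has counterexamples if $n\ge5$ and $m\le0.1\,n^2(n+1)^2$ is even.
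\end{abstract}

\section{Introduction}

The von Neumann entropy measures how mixed a quantum state is~\cite{Wehrl}, and for a subsystem of a pure state it measures entanglement. Density matrices from quantum optics can be far too large to diagonalize. For such matrices, Wihler, Bessire and Stefanov~\cite{WBS} introduced a randomized method based on matrix-vector products. Their main result, \cite[Theorem~4.3]{WBS}, bounds the probability of a large error. The present note simplifies its proof and repairs a defect in its statement.

\subsection*{The estimator and its error bound}

Let $\bm A\in\mathbb{R}^{m\times m}$ be symmetric with eigenvalues $\lambda_1,\ldots,\lambda_m\in[0,x_0\gamma_0]$, where $x_0,\gamma_0>0$. With $\L(x)=x\log x$ and $\L(0)=0$, its entropy is
\begin{equation}\label{eq:entropy}
\E(\bm A)=-\sum_{j=1}^m\L(\lambda_j)
=-\gamma_0\sum_{j=1}^m\L(\lambda_j/\gamma_0)-\log(\gamma_0)\tr(\bm A).
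\end{equation}
The Chebyshev polynomials on $[0,x_0]$ are given by $T_k(x)=\cos(k\varphi)$ for $x=\frac{x_0}{2}(1+\cos\varphi)$. For $n\ge1$, the method replaces $\L$ by
\begin{equation}\label{eq:pn}
p_n(x)=x\log\frac{x_0}{4}+\frac{x_0}{2}\left(1+\frac32T_1(x)+\sum_{k=2}^n\frac{2(-1)^k}{k(k^2-1)}T_k(x)\right).
\end{equation}
Writing $x=\frac{x_0}{2}(1+T_1(x))$ in the first term gives the coefficients listed in~\cite[(8)--(10)]{WBS}. Finally, $N\ge1$ vectors $\bm\omega_1,\ldots,\bm\omega_N$ are drawn independently and uniformly from $\Omega^m=\{-1,1\}^m$, and the output of~\cite[Algorithm~4.1]{WBS} is
\begin{equation}\label{eq:estimator}
\Et(\bm A)=-\frac1N\sum_{i=1}^N\xi(\bm\omega_i)-\log(\gamma_0)\tr(\bm A),
\qquad \xi(\bm v)=\gamma_0\bm v^\top p_n(\gamma_0^{-1}\bm A)\bm v.
\end{equation}
The error bound in question reads
\begin{equation}\label{eq:bound}
P\bigl(|\E(\bm A)-\Et(\bm A)|<\tau\bigr)\ge1-2\exp\left(-\frac{2N(\tau-\varepsilon)^2}{\delta^2}\right)
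\quad\text{for }\tau>\varepsilon:=\frac{mx_0\gamma_0}{2n(n+1)}.
\end{equation}

The meaning of $\delta$ requires care. In~\cite[(13)]{WBS} it is defined as
\begin{equation}\label{eq:deltahat}
\widehat\delta=\max_{1\le i\le N}\xi(\bm\omega_i)-\min_{1\le i\le N}\xi(\bm\omega_i)+2\varepsilon,
\end{equation}
and this quantity is inserted into Hoeffding's inequality. However, $\widehat\delta$ depends on the sample, while that inequality needs bounds which are fixed beforehand. In fact, with $\delta=\widehat\delta$ the statement is false in general (Proposition~\ref{pr:false}). The argument of~\cite{WBS} is valid when the extrema run over all possible samples, that is, for
\begin{equation}\label{eq:delta}
\delta=\rho+2\varepsilon,\qquad\text{where}\quad
\rho=\max_{\bm v\in\Omega^m}\xi(\bm v)-\min_{\bm v\in\Omega^m}\xi(\bm v).
\end{equation}
We prove the theorem in this form, with no further hypothesis, and show that the summand $2\varepsilon$ can be dropped. We also prove the literal version, with $\widehat\delta$, for matrices that are large compared with~$n^4$.

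\subsection*{A shorter argument}

The proof in~\cite{WBS} expands $\L$ in a Chebyshev series by Fourier theory, evaluates the coefficient integrals by residues, and sums the tail. Following~\cite{BFG}, it then applies Hoeffding's inequality to quadratic forms in $\L(\gamma_0^{-1}\bm A)$. These must be compared with the computed forms twice, once for their range and once for their average.

The approximation result is quoted without proof in~\cite{KDSGD}, and the expansion is treated again in~\cite{Mathar,CGW}. The simplest derivation known to us is in~\cite[Appendix~A.1]{Stream}. It starts from the cosine series of the logarithm, which is justified by Dirichlet's test and Abel's theorem. Benzi, Rinelli and Simunec~\cite{BRS} write $\L$ as an integral of rational functions and deduce a bound for its best polynomial approximation; that bound does not apply to~$p_n$.

Our proof consists of two steps:
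\begin{itemize}
\item One rational function is integrated over $[0,1]$ in two ways. This gives an exact formula for $\L-p_n$, from which the uniform error can be read off. No infinite series, orthogonality relation or residue occurs. The device is adapted from the classical derivation of the Taylor remainder of $\log(1+z)$ from a finite geometric sum.
\item Hoeffding's inequality is applied to the computed numbers $\xi(\bm\omega_i)$ themselves. The function $\L$ then enters only through the bias, and both comparisons of quadratic forms disappear. This way of splitting the error is not new; it is used, with other tail bounds and under additional hypotheses, in~\cite{HMAS} and~\cite[Section~3.2]{KDSGD}.
\end{itemize}

Section~\ref{sc:mc} recalls two standard facts about sampling, with proofs. Sections~\ref{sc:cheb} and~\ref{sc:error} carry out the two steps. Section~\ref{sc:observed}, on which the main proof does not depend, deals with $\widehat\delta$, and Section~\ref{sc:concl} concludes.

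\section{Monte-Carlo Sampling}\label{sc:mc}

If $\bm\omega$ is uniform on $\Omega^m$, then $\mathbb{E}(\bm\omega\bm\omega^\top)$ is the identity matrix $\bm I$. Hence
\begin{equation}\label{eq:trace}
\mathbb{E}(\bm\omega^\top\bm B\bm\omega)=\tr(\bm B)\qquad\text{for all }\bm B\in\mathbb{R}^{m\times m};
\end{equation}
see~\cite{Hutchinson}. The second fact is Hoeffding's inequality~\cite{Hoeffding}. We include the textbook proof; cf.~\cite[Chapter~2]{BLM}.

\begin{proposition}\label{pr:hoeffding}
Let $Z_1,\ldots,Z_N$ be independent copies of a random variable $Z$ with mean zero and finitely many values, and let $\delta>0$ be a constant. Suppose that the values of $Z$ lie in an interval of length $\delta$ or, more generally, that
\begin{equation}\label{eq:mgf}
\mathbb{E}(e^{\theta Z})\le e^{\theta^2\delta^2/8}\qquad\text{for all }\theta\in\mathbb{R}.
\end{equation}
Then $P\bigl(|\frac1N\sum_{i}Z_i|\ge t\bigr)\le2\exp(-2Nt^2/\delta^2)$ for all $t>0$.
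\end{proposition}

\begin{proof}
The function $\psi(\theta)=\log\mathbb{E}(e^{\theta Z})$ satisfies $\psi(0)=\psi'(0)=0$, and $\psi''(\theta)$ is the variance of $Z$ under the law reweighted in proportion to $e^{\theta Z}$. On an interval of length $\delta$, a variance is at most $\delta^2/4$, so the first hypothesis implies~\eqref{eq:mgf}. By Markov's inequality, each of the two tails then has probability at most $\exp(-N\theta t+N\theta^2\delta^2/8)$ for $\theta>0$. Take $\theta=4t/\delta^2$.
\end{proof}

\section{Chebyshev Approximation by One Integral}\label{sc:cheb}

The following estimate is due to~\cite[Proposition~3.1]{WBS}; only its proof is different here.

\begin{proposition}\label{pr:cheb}
For $n\ge1$ and $0\le x\le x_0$, we have $\displaystyle|\L(x)-p_n(x)|\le\frac{x_0}{2n(n+1)}$.
\end{proposition}

\begin{proof}
By continuity we may assume $x>0$. Write $x=\frac{x_0}{2}(1+\cos\varphi)$ and $z=e^{\mathrm{i}\varphi}\ne-1$. Then $T_k(x)=\re z^k$, and $4x/x_0=(1+z)^2/z=|1+z|^2$. Thus, with the principal logarithm,
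\begin{equation}\label{eq:Lz}
\L(x)=x\log\frac{x_0}{4}+\frac{x_0}{2}\re\left(\frac{(1+z)^2}{z}\log(1+z)\right).
\end{equation}
Squaring $(1-s)z=(1+z)-(1+sz)$ and integrating the three resulting terms gives
\[
\int_0^1\frac{(1-s)^2z^2}{1+sz}\ds=\frac{(1+z)^2}{z}\log(1+z)-1-\frac32z.
\]
Alternatively, insert $\frac{1}{1+sz}=\sum_{k=2}^n(-sz)^{k-2}+\frac{(-sz)^{n-1}}{1+sz}$. Since $\int_0^1(1-s)^2s^{k-2}\ds=\frac{2}{k(k^2-1)}$, the same integral equals
\[
\sum_{k=2}^n\frac{2(-z)^k}{k(k^2-1)}+R,\qquad
R=(-z)^{n+1}\int_0^1\frac{(1-s)^2s^{n-1}}{1+sz}\ds.
\]
Equating the two values, we see from~\eqref{eq:pn} and~\eqref{eq:Lz} that $\L(x)-p_n(x)=\frac{x_0}{2}\re R$. As $|1+sz|\ge1-s$, we have
\[
|R|\le\int_0^1(1-s)s^{n-1}\ds=\frac{1}{n(n+1)}.\qedhere
\]
\end{proof}

\section{Bounding the Error of the Entropy}\label{sc:error}

By~\eqref{eq:trace}, each $\xi(\bm\omega_i)$ has mean $\mu=\gamma_0\sum_jp_n(\lambda_j/\gamma_0)$. Subtracting~\eqref{eq:estimator} from~\eqref{eq:entropy} yields
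\[
\E(\bm A)-\Et(\bm A)=\frac1N\sum_{i=1}^N\bigl(\xi(\bm\omega_i)-\mu\bigr)
+\gamma_0\sum_{j=1}^m(p_n-\L)(\lambda_j/\gamma_0).
\]
The second term has modulus at most $\varepsilon$ by Proposition~\ref{pr:cheb}. An error of at least $\tau$ therefore forces the first term to have modulus at least $\tau-\varepsilon$. That term is an average of independent, identically distributed variables with mean zero and values in an interval of length~$\rho$. Proposition~\ref{pr:hoeffding} with $t=\tau-\varepsilon$ completes the proof of the main result.

\begin{theorem}\label{th:main}
Let $x_0,\gamma_0>0$, let $\bm A\in\mathbb{R}^{m\times m}$ be symmetric with spectrum in $[0,x_0\gamma_0]$, and fix integers $n,N\ge1$ and a tolerance $\tau>\frac{mx_0\gamma_0}{2n(n+1)}$. Let $\delta$ be given by~\eqref{eq:delta} or, more generally, be any positive constant with $\delta\ge\rho$. Then the estimator~\eqref{eq:estimator} satisfies $|\E(\bm A)-\Et(\bm A)|<\tau$ with probability at least
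\[
1-2\exp\left(-2N\delta^{-2}\left(\tau-\frac{mx_0\gamma_0}{2n(n+1)}\right)^2\right).
\]
\end{theorem}

\section{The Observed Range}\label{sc:observed}

We now turn to the random quantity $\widehat\delta$ from~\eqref{eq:deltahat}. A bound that contains it can be understood in two ways:
\begin{enumerate}
\item[(a)] Inequality~\eqref{eq:bound} holds whenever $\delta$ is a value that $\widehat\delta$ can take.
\item[(b)] For every $p\in(0,1)$, with probability at least $p$,
\[
|\E(\bm A)-\Et(\bm A)|<\varepsilon+\widehat\delta\,\sqrt{\frac{1}{2N}\log\frac{2}{1-p}}.
\]
\end{enumerate}
The second form is the confidence interval of~\cite[(19)]{WBS}. For $N=1$ we always have $\widehat\delta=2\varepsilon$, and the two forms are equivalent. Below we abbreviate $q=n(n+1)$.

\subsection{A Counterexample}

The example is built from the $2\times2$ case of the finite element matrix in~\cite[Section~5.1]{WBS}. It uses the scaling recommended in that paper, where $x_0=1$ and $\gamma_0$ is the largest eigenvalue. A similar pairing of coordinates appears in~\cite[Lemma~14]{CK}.

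\begin{proposition}\label{pr:false}
Let $n\ge5$, and let $m\le q^2/10$ be even. Let $\bm A$ be block diagonal with $m/2$ blocks $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, and take $x_0=1$, $\gamma_0=3$. Then both \textup{(a)} and \textup{(b)} fail for every $N\ge1$.
\end{proposition}

\begin{proof}
Here $\E(\bm A)=-\frac32m\log3$ and $\varepsilon=3m/(2q)\le m/20$. The sign pairs $\pm(1,1)$ and $\pm(1,-1)$ are eigenvectors of a block, with eigenvalues $1$ and $3$, respectively. Let $S$ be the event that all $Nm/2$ pairs in the sample belong to the same eigenvalue $\lambda$. Then $P(S)=2\cdot2^{-Nm/2}$.

On $S$, every $\xi(\bm\omega_i)$ equals $3mp_n(\lambda/3)$, so $\widehat\delta=2\varepsilon$. By Proposition~\ref{pr:cheb}, $\Et(\bm A)$ is then within $\varepsilon$ of $-3m\L(\lambda/3)-2m\log3$, which is $-m\log3$ or $-2m\log3$. Hence, on $S$,
\[
|\E(\bm A)-\Et(\bm A)|\ge\frac m2\log3-\varepsilon>\varepsilon+\frac{2m}{5}=:\tau.
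\]
For this $\tau$ and $\delta=2\varepsilon$, the right-hand side of~\eqref{eq:bound} is $p=1-2\exp(-8Nq^2/225)$. For this $p$, the tolerance in~(b) equals $\tau$ on $S$. So each of (a) and (b) would give $P(S)\le1-p$. This is false, because $8q^2/225\ge\frac{16}{45}m>\frac m2\log2$.
\end{proof}

In the smallest case, $m=2$, $n=5$ and $N=1$, the uncorrected statement promises an error below $0.9$ with probability at least $1-2e^{-32}$. The true probability is zero.

\subsection{Large Matrices}

When $m$ is large, the summand $2\varepsilon$ in $\widehat\delta$ alone covers the fluctuations. We show this by the standard decoupling argument for quadratic forms~\cite[Section~6.1]{Vershynin}. Related tail bounds of Bernstein type can be found in~\cite{CK}.

\begin{proposition}\label{pr:large}
Let $\bm A,x_0,\gamma_0,n,N$ be as in Theorem~\ref{th:main}, and put
\[
d=\frac{1}{x_0}\Bigl(\max_{[0,x_0]}\L-\min_{[0,x_0]}\L\Bigr).
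\]
If $m\ge8d^2q^2$, then~\eqref{eq:bound} holds with $\delta=2\varepsilon$. In particular, since $\widehat\delta\ge2\varepsilon$, both \textup{(a)} and \textup{(b)} hold.
\end{proposition}

\begin{proof}
The spectrum of $\bm B=\gamma_0\L(\gamma_0^{-1}\bm A)$ lies in an interval of length $W=dx_0\gamma_0$, with midpoint $c$, say. For $\bm v$ uniform on $\Omega^m$, let $Z(\bm v)=\bm v^\top\bm B\bm v-\tr(\bm B)$. Let $J$ be an independent, uniformly random subset of $\{1,\ldots,m\}$, with complement $K$. An ordered pair of distinct indices lies in $J\times K$ with probability $1/4$, so
\[
Z(\bm v)=4\,\mathbb{E}_J\bigl(\bm v_J^\top\bm B_{JK}\bm v_K\bigr),
\]
where the subscripts on $\bm v$ and $\bm B$ denote restriction to the given indices.

Fix $J$. Exchanging $J$ and $K$ does not change $\bm v_J^\top\bm B_{JK}\bm v_K$, so we may assume $|K|\le m/2$. As $\bm B_{JK}$ is a submatrix of $\bm B-c\bm I$, its spectral norm is at most $W/2$. Thus $\bm y=\bm B_{JK}\bm v_K$ satisfies $\|\bm y\|_2^2\le mW^2/8$. Averaging over $\bm v_J$ with $\bm v_K$ fixed, we obtain
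\[
\mathbb{E}_{\bm v_J}\bigl(e^{4\theta\bm v_J^\top\bm y}\bigr)
=\prod_{j\in J}\cosh(4\theta y_j)\le e^{8\theta^2\|\bm y\|_2^2}\le e^{\theta^2mW^2}.
\]
Jensen's inequality in $J$ now gives $\mathbb{E}(e^{\theta Z})\le e^{\theta^2mW^2}$. The hypothesis on $m$ says that $mW^2\le(2\varepsilon)^2/8$, so~\eqref{eq:mgf} holds with $\delta=2\varepsilon$. Finally,
\[
\E(\bm A)-\Et(\bm A)=\frac1N\sum_{i=1}^NZ(\bm\omega_i)
+\frac1N\sum_{i=1}^N\bm\omega_i^\top\bigl(\gamma_0p_n(\gamma_0^{-1}\bm A)-\bm B\bigr)\bm\omega_i.
\]
By Proposition~\ref{pr:cheb}, the matrix in the last term has spectral norm at most $\varepsilon/m$. Since $\|\bm\omega_i\|_2^2=m$, that term has modulus at most $\varepsilon$. Proposition~\ref{pr:hoeffding} with $t=\tau-\varepsilon$ gives the claim.
\end{proof}

\begin{remark}
For $x_0=1$ we have $8d^2=8/e^2<1.1$. The parameters of the quantum optics application in~\cite{WBS}, namely $m=0.72\cdot10^8$ and $n\le20$, meet the condition with a wide margin. Like~\cite[Theorem~4.3]{WBS}, all our results assume that $N$ is fixed in advance. We make no claim about the adaptive choice of $N$ in~\cite[Algorithm~4.5]{WBS}.
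\end{remark}

\section{Conclusions}\label{sc:concl}

With the range taken over all sign vectors, the error bound of Wihler, Bessire and Stefanov follows from one elementary integral and one application of Hoeffding's inequality. The observed range cannot replace the full range in general. For $x_0=1$ it can as soon as $m\ge1.1\,n^2(n+1)^2$, and the constant $1.1$ in this condition cannot be lowered below $0.1$.

\begin{thebibliography}{99}

\bibitem{Wehrl}
A.~Wehrl.
\newblock General properties of entropy.
\newblock {\em Rev. Mod. Phys.}, 50(2):221--260, 1978.

\bibitem{WBS}
T.~P. Wihler, B.~Bessire, and A.~Stefanov.
\newblock Computing the entropy of a large matrix.
\newblock arXiv:1209.2575, 2012.

\bibitem{BFG}
Z.~Bai, M.~Fahey, and G.~Golub.
\newblock Some large-scale matrix computation problems.
\newblock {\em J. Comput. Appl. Math.}, 74(1--2):71--89, 1996.

\bibitem{KDSGD}
E.-M. Kontopoulou, G.-P. Dexter, W.~Szpankowski, A.~Grama, and P.~Drineas.
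\newblock Randomized linear algebra approaches to estimate the von Neumann entropy of density matrices.
\newblock arXiv:1801.01072, 2018.

\bibitem{Mathar}
R.~J. Mathar.
\newblock Chebyshev approximation of $x^m(-\log x)^l$ in the interval $0\le x\le1$.
\newblock arXiv:2408.15212, 2024.

\bibitem{CGW}
Z.~Chen, M.~Gao, and Q.~Wang.
\newblock Optimal von Neumann entropy estimation.
\newblock arXiv:2608.11151, 2026.

\bibitem{Stream}
Optimal sample complexity for streaming entropy estimation.
\newblock Preprint, arXiv:2612.32352, 2026.

\bibitem{BRS}
M.~Benzi, M.~Rinelli, and I.~Simunec.
\newblock Computation of the von Neumann entropy of large matrices via trace estimators and rational Krylov methods.
\newblock {\em Numer. Math.}, 155, 2023. arXiv:2212.09642.

\bibitem{HMAS}
I.~Han, D.~Malioutov, H.~Avron, and J.~Shin.
\newblock Approximating the spectral sums of large-scale matrices using Chebyshev approximations.
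\newblock arXiv:1606.00942, 2016.

\bibitem{Hutchinson}
M.~F. Hutchinson.
\newblock A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines.
\newblock {\em Comm. Statist. Simul. Comput.}, 18(3):1059--1076, 1989.

\bibitem{Hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem{CK}
A.~Cortinovis and D.~Kressner.
\newblock On randomized trace estimates for indefinite matrices with an application to determinants.
\newblock arXiv:2005.10009, 2020.

\bibitem{Vershynin}
R.~Vershynin.
\newblock {\em High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
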